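# A DIRECT CONVERGENCE PROOF FOR THE PRIMAL-DUAL ACTIVE SET STRATEGY IN PARABOLIC DIRICHLET BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the convergence theorems of Kunisch and Vexler on the primal-dual active set strategy for $L^2$ Dirichlet control of a convection-diffusion equation on a $C^2$ domain. The cost is convex and distributed, and the control has a pointwise upper bound in $L^2$. If the gradient of the cost is locally Lipschitz, the method converges superlinearly when started from a control near the optimal one and its associated multiplier. For quadratic tracking with a sufficiently large control cost it converges from every initialization. The proof rests on one monotonicity inequality and Rellich's theorem. It uses no generalized derivatives, fractional Sobolev spaces, or $L^q$ estimates for the adjoint flux.

**Key words.** Dirichlet boundary control, primal-dual active set strategy, superlinear convergence, monotonicity, compactness

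**AMS subject classifications.** 49M15, 49K20, 35K20

## 1. Introduction.

This paper is concerned with the iterative solution of the boundary control problem

$$
\left\{\begin{array}{ll}
\min & G(y)+\frac{\beta}{2}\|u\|^2_{L^2(\Sigma)}\\[2pt]
\text{subject to} & \partial_t y-\kappa\Delta y+b\cdot\nabla y=f\quad\text{in } Q,\\
& y=u,\quad u\le\psi\quad\text{on }\Sigma,\\
& y(0)=y_0\quad\text{in }\Omega,
\end{array}\right. \tag{1.1}
$$

where $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, and $G$ is convex and $C^1$ on $L^2(Q)$. Kunisch and Vexler [8] applied the primal-dual active set (PDAS) strategy of [1] to (1.1). Their main theorem [8, Theorem 4.1] asserts local superlinear convergence for locally Lipschitz $G'$, with a specific initialization of the multiplier. Its companion [8, Theorem 4.2] asserts global convergence for quadratic tracking and large $\beta$. We give short proofs of both.

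Let us first recall the established approach, due to Hintermüller, Ito, and Kunisch [6]; see also Ulbrich [11]. As carried out in [8], it has four parts.

1. The normal derivative of the adjoint state is estimated in $L^q(\Sigma)$ for some $q>2$, using an anisotropic trace theorem, fractional Sobolev embeddings, and interpolation.
2. The max operation is Newton differentiable from $L^q$ to $L^2$.
3. The generalized derivatives of the optimality system have uniformly bounded inverses.
4. The algorithm is identified with a semismooth Newton method, to which an abstract convergence theorem applies.

Global convergence is deduced in [8] from a separate theorem of Ito and Kunisch [7], who also studied superlinear convergence for nonlinear problems. Schiela [10] simplified the semismooth theory by reducing it to a continuity property of superposition operators. His approach retains the gap $q>2$, as do Mateos's treatment of elliptic Dirichlet control [9] and the recent analysis of D. Wachsmuth [12, Lemma 6.5].

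We instead compare the new iterate $u_{k+1}$ with one explicit function $v_k$, built from the current active set and the optimal adjoint state. Near the optimal control $u^*$ we show that

$$
\|u_{k+1}-u^*\|\le C\|v_k-u^*\|\qquad\text{and}\qquad \|v_k-u^*\|=o(\|u_k-u^*\|).
$$

The first estimate comes from the monotonicity of $G'$ and takes the place of parts 3 and 4. The second comes from Rellich's theorem and dominated convergence and takes the place of parts 1 and 2. The same function $v_k$ gives the global theorem in a few lines.

Two further features deserve mention. The bound $\psi$ need only belong to $L^2(\Sigma)$, rather than to $L^{2(n+1)/n}(\Sigma)$ as in [8, Theorem 4.1]. Also, $G'$ is never differentiated. This matters because, for nonaffine $G'$, a PDAS step is a nonlinear problem and is not literally a Newton step.

Several ingredients are borrowed. The substitution $z=(-\Delta)^{-1}y$ and the description of the active sets through the adjoint flux appear in [8]. The splitting into a stability and a consistency estimate is the usual one for Newton methods, and the sign observation (4.5) underlies [6, Proposition 4.1]. Extracting a convergent subsequence of normalized increments by compactness is a familiar device in the theory of Hadamard differentiability. Christof and G. Wachsmuth [3, Theorem 4.4] use it to prove Newton differentiability for the obstacle problem.

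Section 2 solves the state and adjoint equations by means of a single bilinear form. Section 3 derives the optimality condition and the required compactness, and section 4 contains the convergence proofs. Only textbook results are used without proof. The higher regularity results, the bilateral problem with terminal observation, and the discretization in [8] are not considered.

## 2. On the state and adjoint equations.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^2$ boundary and outer normal $\nu$, and $\kappa,T>0$. We abbreviate $L^2(0,T;Z)$ by $L^2(Z)$, and similarly for other spaces of functions of time. Inner products and norms in $L^2$ carry the underlying set as a subscript, which is omitted for $\Omega$. Put

$$
V=H^2(\Omega)\cap H^1_0(\Omega),\qquad H^{-2}(\Omega)=V^*,\qquad A=-\Delta .
$$

As in [8, section 2], with $\hat n=\max(n,3)$, the data satisfy

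$$
b\in L^\infty(Q)^n,\quad \operatorname{div}b\in L^\infty(L^{\hat n}(\Omega)),\quad f\in L^2(H^{-2}(\Omega)),\quad y_0\in H^{-1}(\Omega).
$$

Besides the Sobolev and Rellich embedding theorems, we use three classical facts.

**(a)** The map $A:V\to L^2(\Omega)$ is an isomorphism [5, Theorem 8.12]. We give $V$ the norm $\|Av\|$.

**(b)** For $g\in H^1(\Omega)$ one has $\|g\|_{\partial\Omega}^2\le C\|g\|\,\|g\|_{H^1(\Omega)}$ [2, Theorem 1.6.6]. Applied to the components of $\nabla v$, this gives

$$
\|\partial_\nu v\|^2_{\partial\Omega}\le C\|\nabla v\|\,\|Av\|\qquad\text{for } v\in V. \tag{2.1}
$$

**(c)** (Lions' theorem [4, Chapter XVIII].) Let $\mathcal V\subset\mathcal H\subset\mathcal V^*$ be a Gelfand triple of separable Hilbert spaces. Let $a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $\mathcal V$, measurable in $t$, such that $a(t;v,v)\ge\alpha\|v\|_{\mathcal V}^2-\gamma\|v\|_{\mathcal H}^2$ with constants $\alpha>0$ and $\gamma$. Then

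$$
\partial_tz+a(t;z,\cdot)=F,\qquad z(0)=z_0
$$

has a unique solution in $L^2(\mathcal V)\cap H^1(\mathcal V^*)$, which depends linearly and continuously on $(F,z_0)\in L^2(\mathcal V^*)\times\mathcal H$. The solution space embeds in $C(\mathcal H)$, and its elements satisfy $\frac{d}{dt}(z,p)_{\mathcal H}=\langle\partial_tz,p\rangle+\langle\partial_tp,z\rangle$.

Let $E(t)v=\kappa Av-b(t)\cdot\nabla v-(\operatorname{div}b(t))v$. The state equation in (1.1) is understood in the very weak sense:

$$
\begin{cases}
\langle\partial_ty,v\rangle+(y,E(t)v)=\langle f,v\rangle-\kappa(u,\partial_\nu v)_{\partial\Omega}\quad\text{for all } v\in V\text{ and a.e. } t,\\
y(0)=y_0 .
\end{cases} \tag{2.2}
$$

The adjoint equation with source $g$ is

$$
-\partial_tp+E(t)p=g,\qquad p(T)=0. \tag{2.3}
$$

The corresponding solution spaces are

$$
Y=L^2(Q)\cap H^1(H^{-2}(\Omega))\cap C(H^{-1}(\Omega)),\qquad W=L^2(V)\cap H^1(L^2(\Omega)).
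$$

**Theorem 2.1.** *For $u\in L^2(\Sigma)$, equation (2.2) has a unique solution $y(u)\in Y$. It has the form $y(u)=Su+\bar y$, with $S:L^2(\Sigma)\to Y$ bounded and linear. For $g\in L^2(Q)$, equation (2.3) has a unique solution $Pg\in W$, and $P:L^2(Q)\to W$ is bounded and linear. The adjoint of $S:L^2(\Sigma)\to L^2(Q)$ is*

$$
S^*g=-\kappa\,\partial_\nu Pg. \tag{2.4}
$$

*Proof.* Take $\mathcal V=V$ and $\mathcal H=H_0^1(\Omega)$ in (c). Since $(\nabla z,\nabla v)=(z,Av)$, fact (a) identifies $\mathcal V^*$ with $L^2(\Omega)$ under the pairing $(g,Av)$. The solution space in (c) is therefore $W$, and $W\subset C(H^1_0(\Omega))$.

Set $a(t;z,v)=(Az,E(t)v)$. Hölder's inequality and the embedding $H_0^1(\Omega)\subset L^{2\hat n/(\hat n-2)}(\Omega)$ give $\|E(t)v-\kappa Av\|\le C_b\|\nabla v\|$. Hence $a$ is uniformly bounded on $V\times V$, and

$$
a(t;v,v)\ge\frac\kappa2\|Av\|^2-\frac{C_b^2}{2\kappa}\|\nabla v\|^2 .
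$$

Thus (c) applies both to $a$ and to its transpose.

The formula $\langle Ag,v\rangle=(g,Av)$ extends $A$ to isomorphisms $L^2(\Omega)\to H^{-2}(\Omega)$ and $H_0^1(\Omega)\to H^{-1}(\Omega)$, and hence $W\to Y$. With $y=Az$, equation (2.2) becomes

$$
(\partial_tz,Av)+a(t;z,v)=\langle f,v\rangle-\kappa(u,\partial_\nu v)_{\partial\Omega},\qquad z(0)=A^{-1}y_0 .
$$

By (2.1), the right-hand side defines an element of $L^2(\mathcal V^*)$ that depends continuously on $u$. Testing (2.3) with $Av$ gives the equivalent equation

$$
-(\partial_tp,Av)+a(t;v,p)=(g,Av),\qquad p(T)=0 .
$$

Now (c), with time reversed in the second case, yields the assertions on $y(u)$ and $P$. Finally, let $Su=Az$ and $p=Pg$. Since $z(0)=p(T)=0$, integration by parts in time gives

$$
(Su,g)_Q=\int_0^T(Az,-\partial_tp+Ep)\,dt=\int_0^T\big[(\partial_tz,Ap)+a(t;z,p)\big]dt=-\kappa(u,\partial_\nu p)_\Sigma .\qquad\square
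$$

## 3. The optimal control problem and compactness of the adjoint flux.

From now on $\beta>0$, $\psi\in L^2(\Sigma)$, and $G:L^2(Q)\to\mathbb R$ is convex and $C^1$. The precise form of (1.1) is

$$
\min\ j(u)=G(y(u))+\tfrac\beta2\|u\|_\Sigma^2\quad\text{over } u\in L^2(\Sigma)\text{ with } u\le\psi . \tag{P}
$$

To every $u\in L^2(\Sigma)$ we associate an adjoint state, a multiplier, and a switching function:

$$
p(u)=-PG'(y(u)),\qquad \lambda(u)=-\kappa\partial_\nu p(u)-\beta u,\qquad w(u)=-\frac\kappa\beta\partial_\nu p(u)-\psi .
$$

By (2.4),

$$
w(u)=-\frac1\beta S^*G'(y(u))-\psi,\qquad -j'(u)=\lambda(u)=\beta\big(w(u)+\psi-u\big). \tag{3.1}
$$

Convexity of $G$ therefore implies, for all $u,v\in L^2(\Sigma)$,

$$
\big(w(u)-w(v),u-v\big)_\Sigma=-\frac1\beta\big(G'(y(u))-G'(y(v)),\,y(u)-y(v)\big)_Q\le0 . \tag{3.2}
$$

**Proposition 3.1.** *Problem* (P) *has a unique solution $u^*$. With $w^*=w(u^*)$ it satisfies*

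$$
u^*=\psi+\min(0,w^*). \tag{3.3}
$$

*Proof.* The functional $j$ is $C^1$ and strongly convex. On any nonempty closed convex set it thus has a unique minimizer, characterized by the first order variational inequality. For (P), by (3.1), this inequality reads $(\psi+w^*-u^*,u-u^*)_\Sigma\le0$ for all $u\le\psi$. It says that $u^*$ is the projection of $\psi+w^*$ onto $\{u\le\psi\}$, which is (3.3). $\square$

We collect the variables as

$$
x(u)=(y(u),u,p(u),\lambda(u))\in X=Y\times L^2(\Sigma)\times L^2(V)\times L^2(\Sigma)
$$

and write $x^*=x(u^*)=(y^*,u^*,p^*,\lambda^*)$. By (3.1) and (3.3), $\lambda^*=\beta\max(0,w^*)$. Hence $\lambda^*\ge0$ and $\lambda^*(u^*-\psi)=0$, so $\lambda^*$ is the Lagrange multiplier of the constraint.

Beyond boundedness, we need only the following property of $S^*$.

**Lemma 3.2.** *The operator $S^*:L^2(Q)\to L^2(\Sigma)$ is compact.*

*Proof.* Integrate (2.1) in time and use $\|\nabla p\|_Q^2=(p,Ap)_Q$. For $p\in W$ this gives

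$$
\|\partial_\nu p\|_\Sigma^2\le C\|\nabla p\|_Q\|Ap\|_Q\le C\|p\|_Q^{1/2}\|Ap\|_Q^{3/2}. \tag{3.4}
$$

If $(g_m)$ is bounded in $L^2(Q)$, then $(Pg_m)$ is bounded in $W\subset H^1(Q)$. By Rellich's theorem a subsequence is Cauchy in $L^2(Q)$. Applying (3.4) to differences shows that $S^*g_m=-\kappa\partial_\nu Pg_m$ is Cauchy in $L^2(\Sigma)$ along this subsequence. $\square$

## 4. The PDAS strategy and its local and global convergence.

In this section, norms and inner products of functions without a subscript are those of $L^2(\Sigma)$. The symbol $|\cdot|$ denotes the pointwise absolute value, and $\chi_D$ is the indicator function of $D$. The method studied in [8] is the following.

**PDAS algorithm.**

(i) Take $u_1,\lambda_1\in L^2(\Sigma)$ and $c>0$, and put $k=1$.

(ii) Put $\mathcal A_k=\{\lambda_k+c(u_k-\psi)>0\}$ and $\mathcal I_k=\Sigma\setminus\mathcal A_k$.

(iii) Determine $u_{k+1}$, $y_{k+1}=y(u_{k+1})$, and $p_{k+1}=p(u_{k+1})$ from

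$$
u_{k+1}=\psi\ \text{ on }\mathcal A_k,\qquad \kappa\partial_\nu p_{k+1}+\beta u_{k+1}=0\ \text{ on }\mathcal I_k. \tag{4.1}
$$

(iv) Put $\lambda_{k+1}=\chi_{\mathcal A_k}(-\kappa\partial_\nu p_{k+1}-\beta\psi)$, increase $k$, and go to (ii).

System (4.1) characterizes the minimizer of $j$ on the closed affine space $\{u=\psi\text{ on }\mathcal A_k\}$, so it has exactly one solution. For the local result we use the initialization of [8]:

$$
\lambda_1=\lambda(u_1),\qquad c=\beta\ \text{ in the first iteration}. \tag{4.2}
$$

Write $x_k=(y_k,u_k,p_k,\lambda_k)$ and $w_k=w(u_k)$. Steps (iii) and (iv) say that

$$
u_{k+1}-\psi=\chi_{\mathcal I_k}w_{k+1},\qquad\lambda_{k+1}=\beta\chi_{\mathcal A_k}w_{k+1}.
$$

It follows from (3.1) that $x_{k+1}=x(u_{k+1})$. Moreover, $\lambda_{k+1}+c(u_{k+1}-\psi)$ has the sign of $w_{k+1}$. Hence for $k\ge2$ we have $\mathcal I_k=\{w_k\le0\}$, and

$$
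u_{k+1}=\psi+\chi_{\{w_k\le0\}}\,w_{k+1}. \tag{4.3}
$$

Under (4.2) this also holds for $k=1$, because then $\lambda_1+\beta(u_1-\psi)=\beta w_1$.

The comparison function is obtained by replacing $w_{k+1}$ with $w^*$ in (4.3). Define

$$
v(u)=\psi+\chi_{\{w(u)\le0\}}\,w^*,\qquad v_k=v(u_k).
$$

Whenever (4.3) holds, we have

$$
u_{k+1}-v_k=\chi_{\{w_k\le0\}}\,(w_{k+1}-w^*). \tag{4.4}
$$

By (3.3), the functions $v(u)$ and $u^*$ differ only where $w(u)\le0<w^*$ or $w^*<0<w(u)$. At such points $|v(u)-u^*|=|w^*|\le|w(u)-w^*|$. Thus, a.e. on $\Sigma$,

$$
|v(u)-u^*|\le\chi_{D(u)}\,|w(u)-w^*|,\qquad\text{where } D(u)=\{0<|w^*|\le|w(u)-w^*|\}. \tag{4.5}
$$

**Theorem 4.1.** *In addition to the standing assumptions of sections 2 and 3, let $G':L^2(Q)\to L^2(Q)$ be Lipschitz in a neighborhood of $y^*$. Then there is $\rho>0$ with the following property. If the algorithm is initialized by (4.2) and $\|u_1-u^*\|\le\rho$, then $x_k\to x^*$ superlinearly in $X$, that is,*

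$$
\|x_{k+1}-x^*\|_X\le\varepsilon_k\|x_k-x^*\|_X\quad(k\ge2),\qquad\text{with }\varepsilon_k\to0 .
$$

*Proof.* By the Lipschitz assumption, Theorem 2.1, and (3.1), there are a ball $B$ centered at $u^*$ and a constant $L$ such that

$$
\|G'(y(u))-G'(y^*)\|_Q+\|w(u)-w^*\|+\|x(u)-x^*\|_X\le L\|u-u^*\|\quad\text{for } u\in B. \tag{4.6}
$$

*Step 1: monotonicity.* Let $d=u_{k+1}-v_k$. By (4.4) and then (3.2),

$$
\|d\|^2=(w(u_{k+1})-w^*,d)\le(w(v_k)-w^*,d).
$$

If $v_k\in B$, then (4.6) gives $\|d\|\le L\|v_k-u^*\|$, and hence

$$
\|u_{k+1}-u^*\|\le(1+L)\|v_k-u^*\|. \tag{4.7}
$$

No prior bound on $u_{k+1}$ is needed here.

*Step 2: compactness.* We have $v(u^*)=u^*$, and we claim that

$$
\|v(u)-u^*\|=o(\|u-u^*\|)\qquad\text{as } u\to u^*. \tag{4.8}
$$

Take any sequence $u^m\to u^*$ in $B$ with $t_m=\|u^m-u^*\|>0$. It suffices to show that $\|v(u^m)-u^*\|/t_m\to0$ along a subsequence. By (3.1) and (4.6), the functions

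$$
h_m=\frac{w(u^m)-w^*}{t_m}
$$

are the images under $S^*$ of a bounded sequence in $L^2(Q)$. By Lemma 3.2 we may pass to a subsequence with $h_m\to h$ in $L^2(\Sigma)$ and almost everywhere. Then $t_mh_m\to0$ a.e., so the indicator $\chi_m$ of $D(u^m)=\{0<|w^*|\le t_m|h_m|\}$ tends to zero a.e. By (4.5) and dominated convergence,

$$
\frac{\|v(u^m)-u^*\|}{t_m}\le\|\chi_mh_m\|\le\|h_m-h\|+\|\chi_mh\|\to0 .
$$

*Step 3: iteration.* By (4.8), choose a closed ball in $B$, of center $u^*$ and radius $\rho>0$, on which

$$
(1+L)\|v(u)-u^*\|\le\tfrac12\|u-u^*\|.
$$

If $u_k$ lies in this ball, so does $v_k$, and (4.7) gives $\|u_{k+1}-u^*\|\le\frac12\|u_k-u^*\|$. By induction all iterates stay in the ball, and $u_k\to u^*$. Now (4.6)–(4.8) yield

$$
\|x_{k+1}-x^*\|_X\le L(1+L)\|v_k-u^*\|=o(\|u_k-u^*\|).
$$

Since $\|u_k-u^*\|\le\|x_k-x^*\|_X$, the theorem follows. $\square$

We turn to arbitrary initializations. Let $\|S\|$ denote the norm of $S:L^2(\Sigma)\to L^2(Q)$, which does not depend on $\beta$.

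**Theorem 4.2.** *Let $G(y)=\frac12\|y-y_d\|_Q^2$ with $y_d\in L^2(Q)$, and let $\beta>\|S\|^2$. Then for all $u_1,\lambda_1\in L^2(\Sigma)$ and $c>0$ the iterates $x_k$ converge to $x^*$ in $X$, and the convergence is superlinear.*

*Proof.* Put $\theta=\|S\|^2/\beta<1$. Fix $k\ge2$, and let $e=u_{k+1}-u^*$ and $h=w_{k+1}-w^*$. By (3.1) and (4.4),

$$
h=-\frac1\beta S^*Se,\qquad e=(v_k-u^*)+\chi_{\{w_k\le0\}}h,
$$

while (4.5) gives $\|v_k-u^*\|\le\|w_k-w^*\|$. Consequently

$$
\|h\|^2\le\frac\theta\beta\|Se\|_Q^2=-\theta\,(h,e)\le-\theta\,(h,v_k-u^*)\le\theta\,\|h\|\,\|w_k-w^*\| .
$$

Thus $\|w_{k+1}-w^*\|\le\theta\|w_k-w^*\|$, and

$$
\|u_{k+1}-u^*\|\le(1+\theta)\|w_k-w^*\|\to0 .
$$

The iterates therefore enter the ball of Theorem 4.1. The proof of that theorem used the initialization only to ensure (4.3), so it applies from then on. $\square$

*Remark* 4.1. Theorem 4.1 contains [8, Theorem 4.1]. Strict complementarity is not required, since the set $\{w^*=0\}$ is excluded from $D(u)$ in (4.5). Theorem 4.2 contains [8, Theorem 4.2], which is stated for sufficiently large $\beta$. The condition quoted in the proof there has $\|S\|$ in place of $\|S\|^2$; the threshold proved here is the squared one.

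## REFERENCES

[1] M. Bergounioux, K. Ito, and K. Kunisch, *Primal-dual strategy for constrained optimal control problems*, SIAM J. Control Optim., 37 (1999), pp. 1176–1194.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[3] C. Christof and G. Wachsmuth, *Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems*, arXiv:2308.15289, 2023.

[4] R. Dautray and J.-L. Lions, *Mathematical Analysis and Numerical Methods for Science and Technology, Vol. 5: Evolution Problems I*, Springer-Verlag, Berlin, 1992.

[5] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer-Verlag, Berlin, 1983.

[6] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

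[7] K. Ito and K. Kunisch, *The primal-dual active set method for nonlinear optimal control problems with bilateral constraints*, SIAM J. Control Optim., 43 (2004), pp. 357–376.

[8] K. Kunisch and B. Vexler, *Constrained Dirichlet boundary control in $L^2$ for a class of evolution equations*, SIAM J. Control Optim., 46 (2007), pp. 1726–1753.

[9] M. Mateos, *Optimization methods for Dirichlet control problems*, arXiv:1701.07619, 2017.

[10] A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM J. Optim., 19 (2008), pp. 1417–1432.

[11] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.

[12] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612, 2025.
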